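\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\mathrm{len}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\poly}{\mathrm{poly}}

\title{An Approximation Scheme for Non-preemptive Package Delivery in the Plane with Drones of Arbitrary Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the min-sum collaborative delivery problem, unit-capacity drones with individual depots and speeds must bring packages from their sources to their destinations in the least total time. Erlebach, Luo and Zhang gave a $12$-approximation for the non-preemptive version, in which packages are not handed over, and a $36$-approximation for the preemptive version. We show that in the Euclidean plane the non-preemptive version has a deterministic polynomial-time approximation scheme. The number of drones, the number of different speeds and the ratio between the speeds are all unrestricted, and each drone may or may not be required to return to its depot. A $(2+\eps)$-approximation for the preemptive version in the plane follows. If all drones return to their depots, the scheme also yields a deterministic truthful mechanism for drones whose speeds are private.
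\end{abstract}

\section{Introduction}\label{sec:intro}

A delivery fleet that contains drones of different speeds faces a trade-off. A slow drone may be stationed next to a group of packages, while a fast drone would serve them in less time but must first fly there. Whether that flight pays off depends on what else the fast drone can do along the way. Erlebach, Luo and Zhang~\cite{ELZ} study this trade-off as the \emph{Min-Sum Collaborative Delivery} (Min-Sum CD) problem. For non-preemptive schedules, where one drone takes a package all the way, they obtain a $12$-approximation. For preemptive schedules, where packages can be handed over, their results give the ratio $36$.

In general metrics a constant-factor loss cannot be avoided, as the problem contains the metric Traveling Salesman Problem (TSP). However, drones fly along straight lines, and all instances in the experiments of~\cite{ELZ} lie in the Euclidean plane. The problem is still NP-hard there~\cite{Papa}. In this paper, we ask whether a heterogeneous fleet in the plane can be scheduled almost optimally.

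Our contributions are the following, for every fixed $\eps>0$.
(1) We give a deterministic polynomial-time $(1+\eps)$-approximation algorithm for non-preemptive Min-Sum CD in the plane (Theorem~\ref{thm:ptas}). The exponent of the running time depends only on $\eps$, and not on the number of drones or on their speeds. We know of no earlier approximation scheme for such fleets, even if every package has the same source and destination.
(2) Together with a theorem of B\"artschi et al.~\cite{BCD}, this gives a $(2+\eps)$-approximation for preemptive Min-Sum CD in the plane (Corollary~\ref{cor:preemptive}).
(3) For drones in the plane that return to their depots and have private speeds, we give a deterministic truthful mechanism with ratio $1+\eps$ (Theorem~\ref{thm:truthful}). Its ratio is $2+\eps$ against an optimum that may use handovers and need not return.

The algorithm is a dynamic program over a recursive dissection of the plane. The difficulty is to describe, with logarithmically many bits, how a solution crosses the boundary of a cell. Drones of many different speeds can cross the same boundary. Their routes cannot simply be merged, because a route that does not return to its start cannot be spliced into another one. The number of crossings cannot be reduced either, because packages force drones to cross in prescribed directions.

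We use three observations. First, the crossings of a dividing segment form a constant number of groups, and connecting each group is cheap \emph{at the speed of its fastest member}. Second, a drone can take over any route that it meets and that belongs to a drone of at most half its speed, by flying that route in both directions. After these takeovers, only a constant number of rounded speeds remain in each group. Third, the crossings of one speed can be collected into logarithmically many blocks \emph{of equal size}, and then their positions can be written down with logarithmically many bits in total.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:aligned} moves the routes onto grids. Section~\ref{sec:main} presents the approximation scheme, and Section~\ref{sec:truthful} the mechanism. Section~\ref{sec:conclusion} lists open questions.

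\subsection{Related Work}\label{sec:related}

\paragraph{Delivering One Package.}
On graphs, a single package can be delivered with minimum energy~\cite{BCD} or in minimum time~\cite{CEP} by a polynomial-time algorithm. Huynh and Mitchell~\cite{HM} recently gave fully polynomial approximation schemes for both objectives in the plane.

\paragraph{Delivering Many Packages.}
B\"artschi et al.~\cite{BCD} consider agents that pay $w_i$ per unit of distance. For unit capacities they give a $(4w_{\max}/w_{\min})$-approximation, and they show that handovers save at most a factor of $2$. Erlebach et al.~\cite{ELZ} remove the dependence on the weights. Theirs is the best guarantee we know for arbitrary speeds, also in the plane. For private weights, B\"artschi, Graf and Penna~\cite{BGP} give a polynomial-time truthful mechanism on graphs with ratio $4w_{\max}/w_{\min}$. Their mechanisms with an absolute constant ratio take time exponential in the number of packages.

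\paragraph{Stacker Crane and Heterogeneous TSP.}
With one returning drone, the problem is the stacker crane problem, for which Frederickson, Hecht and Kim~\cite{FHK} gave a $9/5$-approximation in general metrics. If all drones return and sources coincide with destinations, it is a multi-depot heterogeneous TSP, for which Rathinam et al.~\cite{RRBS} gave a $2$-approximation. For equal speeds, Zhao, Liu and Xiao~\cite{ZLX} achieve $1+1/\sqrt2$. The makespan objective with different speeds and one depot is studied in~\cite{GMNR,Li}.

\paragraph{Geometric Approximation Schemes.}
Approximation schemes for Euclidean TSP are due to Arora~\cite{Arora} and Mitchell~\cite{Mitchell}. We use Arora's shifted dissection and portals, along with several other known ideas. Our aligned routes are a grid version of the net-respecting tours of Bartal, Gottlieb and Krauthgamer~\cite{BGK}. Paying a constant factor for the rare objects that are cut far above their own scale follows Cohen-Addad, Feldmann and Saulpic~\cite{CFS}. Charging a crossing for the distance to its neighbor comes from the sparsity-sensitive patching of Kisfaludi-Bak, Nederlof and W\k{e}grzycki~\cite{KNW}. Blocks of equal size are the linear grouping of Fernandez de la Vega and Lueker~\cite{FL}, and shifts with an odd denominator were used by Chan~\cite{Chan}. Letting the fastest drone traverse a connected structure twice is the basic step in both~\cite{BCD} and~\cite{ELZ}, where it loses a constant factor. We apply it only where it loses nothing.

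\section{Preliminaries}\label{sec:prelim}

There are $n$ packages and $k$ drones. Package $j$ has a source $s_j$ and a destination $t_j$. Drone $i$ has a depot $r_i$ and a rational speed $p_i>0$, and we call $w_i=1/p_i$ its \emph{weight}. Each drone is marked as \emph{returning} or \emph{non-returning}. In~\cite{ELZ}, all drones are non-returning.

All locations are rational points of the plane, and $N$ is the encoding length of the instance. After scaling and translating, the locations lie in $\{0,\dots,D-1\}^2$, where $D\ge 2$ is a power of two and $\log D=O(N)$. Logarithms are to base $2$, and $|uv|$ is the Euclidean length of the segment $uv$.

\begin{definition}[Non-preemptive Min-Sum CD in the Plane]
A schedule gives each drone $i$ a route $\pi_i$ that starts at $r_i$ and, if $i$ is returning, ends at $r_i$. Each package $j$ is carried from $s_j$ to $t_j$ by one drone without being put down, and a drone carries at most one package at a time. The goal is to minimize the cost $\sum_i w_i\,\len(\pi_i)$.
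\end{definition}

In the \emph{preemptive} version, a package may be put down at finitely many intermediate points and picked up again by any drone. Drones may then have to wait, and the cost in~\cite{ELZ} is the sum of their completion times. This is at least $\sum_i w_i\,\len(\pi_i)$. We use the following known result.

\begin{lemma}[{B\"artschi et al.~\cite[Theorem 8]{BCD}}]\label{lem:boc}
For every preemptive schedule with routes $\pi_i$, there is a non-preemptive schedule of cost at most $2\sum_i w_i\,\len(\pi_i)$ in which every drone returns to its depot.
\end{lemma}

The result is stated in~\cite{BCD} for graphs. To use it in the plane, take the complete graph on the depots and the pickup and drop-off points of the given schedule.

\paragraph{Classes and Parameters.}
Fix $\eps\in(0,1]$. We partition the drones into \emph{classes} such that all drones of class $c$ have the same weight $w_c$. We treat two settings together.
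\begin{itemize}
\item In the \emph{general setting}, let $\kappa=\lceil 4/\eps\rceil$. We round each weight up to an integer power of $1+1/\kappa$, and drones of equal rounded weight form a class. Since $(1+1/\kappa)^\kappa\ge2$, an interval $[w,2w)$ contains the weights of at most $\kappa$ classes.
\item In the \emph{returning setting}, which is needed only for Section~\ref{sec:truthful}, all drones are returning. The weights are not rounded, each drone is a class of its own, and $\kappa=1$.
\end{itemize}
Let $\eta$ be the largest power of $1/2$ with $\eta\le\eps/(3000\kappa)$, and let
\[
M=(2n+k)(2\log D+1).
\]
Let $m$ be the least positive integer with $\eta m\ge\log(mM)+3$. Then $m=O(\eta^{-1}\log(M/\eta))$, so $2^m$ is polynomial in $N$ for fixed $\eps$.

\section{From Arbitrary Routes to Aligned Routes}\label{sec:aligned}

We first arrange that long moves begin and end on coarse grids. Throughout, $g$ ranges over the powers of two $1,2,4,\dots$. For $x\in\Z^2$, let $x^{(g)}$ be obtained by rounding both coordinates down to multiples of $g$.

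\begin{definition}[Aligned Segment]
A segment $uv$ with $u,v\in\Z^2$ is \emph{aligned} if $u,v\in g\Z^2$ for every $g\le\eta|uv|/4$.
\end{definition}

To \emph{snap} a segment $xy$ with integer endpoints, take the largest $g\le\eta|xy|/2$, or $g=1$ if there is none, and replace $xy$ by $x^{(g)}y^{(g)}$. Each endpoint moves by at most $\sqrt2(g-1)\le\eta|xy|$. The new segment has length at most $2|xy|$, so it is aligned. The \emph{snapped instance} is obtained by snapping the segment $s_jt_j$ of every package.

\begin{lemma}\label{lem:snap}
A schedule for the original instance can be turned into one for the snapped instance, and vice versa, so that each route grows by a factor of at most $1+5\eta$.
\end{lemma}
\begin{proof}
Let $st$ be snapped to $s't'$. In one direction, replace the loaded move from $s$ to $t$ by the path $s,s',t',t$, of length at most $(1+4\eta)|st|$. In the other, replace the loaded move from $s'$ to $t'$ by the path $s',s,t,t'$. Its length is at most $(1+2\eta)|st|\le\frac{1+2\eta}{1-2\eta}|s't'|\le(1+5\eta)|s't'|$.
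\end{proof}

From now on we work with the snapped instance. Let $V$ be the set of all points $x^{(g)}$, where $g\le D$ and $x$ is a depot, a source or a destination. Then $|V|\le M$.

\begin{lemma}\label{lem:walks}
For every schedule of the snapped instance there are walks $W_i$ on $V$, one for each drone that serves a package, with the following properties.
\begin{enumerate}
\item $W_i$ starts at $r_i$ and is closed if $i$ is returning.
\item The walks have at most $M$ edges in total, all aligned and of positive length.
\item Every source lies on a walk, and every package with $s_j\ne t_j$ has its own edge from $s_j$ to $t_j$.
\item $\len(W_i)\le(1+4\eta)\len(\pi_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After shortcutting, the schedule consists of $n$ straight loaded moves, which are aligned, and at most $n+k$ straight empty moves. Let $xy$ be an empty move and let $g$ be the value used to snap it. Replace it by the path
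\[
x=x^{(1)},x^{(2)},x^{(4)},\dots,x^{(g)},\;y^{(g)},\dots,y^{(2)},y^{(1)}=y .
\]
An edge $x^{(h)}x^{(2h)}$ has length at most $\sqrt2h$ and both endpoints in $h\Z^2$, so it is aligned. These edges have total length at most $\sqrt2(g-1)\le\eta|xy|$, and the same holds at $y$. The middle edge is aligned and has length at most $(1+2\eta)|xy|$. The path has at most $2\log D+1$ edges. Finally, we delete all edges of length zero.
\end{proof}

For the analysis we fix such walks and call them the \emph{reference walks}. An edge $e$ of $W_i$ has weight $w_e=w_i$, and we write $C=\sum_e w_e|e|$. Different traversals of the same segment count as different edges.

\section{Non-preemptive Min-Sum CD in the Plane}\label{sec:main}

We choose a dissection in Section~\ref{sec:dissection} and reduce the number of speeds that meet in one place in Section~\ref{sec:combine}. Section~\ref{sec:layouts} reduces Min-Sum CD to finding a structure that we call a layout. Section~\ref{sec:dp} computes a cheapest layout.

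\subsection{The Dissection}\label{sec:dissection}

Let $q$ be the least odd integer with $q\ge4M(\log D+1)/\eta$. The \emph{shifts} are the numbers
\[
a=\frac{jD}{q}+\frac1{2q},\qquad j=0,\dots,q-1 .
\]
They lie in $(0,D)$, and none is an integer. Since $q$ is odd, they are equally spaced modulo $g$ for every power of two $g\le D$.

A shift $a$ defines a binary tree of \emph{cells} with root $[a-D,a+D]^2$. A cell with at most one point of $V$ is a leaf. Any other cell $Q$ is halved by a segment $\sigma(Q)$, its \emph{separator}. A square is halved vertically, and the resulting rectangles are halved horizontally into squares. The \emph{size} $L(Q)$ is the length of a longest side of $Q$. Thus the sides of $Q$ perpendicular to $\sigma(Q)$ have length $L(Q)$.

No integer point lies on the boundary of a cell. Hence cells that are not leaves have size at least $2$, and there are $O(|V|\log D)$ cells. On each separator we place $m+1$ equally spaced \emph{portals}, including its two ends.

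The \emph{pins} of a cell $R$ are the points of $V\cap R$ that lie in $g\Z^2$ for $g=\max\{1,\eta^2L(R)/4\}$. If $R$ is a leaf, its point of $V$, if any, is a pin in any case. We say that $R$ \emph{borders} $\sigma(Q)$ if $R$ is a proper descendant of $Q$ and a side of $R$ is contained in $\sigma(Q)$. The following facts are immediate from the definitions.

\begin{observation}\label{obs:cells}
Let $R$ be a cell.
\begin{enumerate}
\item $R$ has at most $16/\eta^4$ pins. If $R$ is not a leaf, each of them is also a pin of the child that contains it.
\item If an aligned segment of length at least $\eta L(R)$ has an endpoint $u\in V\cap R$, then $u$ is a pin of $R$.
\item $R$ borders at most four separators. If a child of $R$ borders $\sigma(Q)$, then $R=Q$ or $R$ borders $\sigma(Q)$.
\end{enumerate}
\end{observation}

For a segment $e=uv$ between distinct points of $V$, let $Q(e)$ be the smallest cell that contains both. The segment is \emph{short} if $|e|<\eta L(Q(e))$, and \emph{long} otherwise.

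The \emph{position} of a point with respect to a vertical or horizontal line is its coordinate along that line. The position of an edge is the position of its tail. Fix a cell $Q$ of size $L$, and sort the short reference edges $e$ with $Q(e)=Q$ by their position along $\sigma(Q)$. Ties are always broken by one fixed order of the edges. Cut this list wherever two consecutive positions differ by more than $4\eta L$. We call the parts \emph{groups}. There are at most $1/\eta$ groups on a separator.

For a group $G$, let $w_G$ be the least weight of its edges, and let $\spn(G)$ be the difference between its last and first positions. Define
\[
\Phi=\sum_{e\text{ short}}w_e\Bigl(|e|+\frac{L(Q(e))}{m}\Bigr)+\sum_G w_G\,\spn(G).
\]
Every later change to the reference walks will be charged to $\Phi$.

\begin{lemma}[A Good Shift]\label{lem:shift}
For at least one of the $q$ shifts, $\Phi\le45\eta C$.
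\end{lemma}
\begin{proof}
If $C=0$, there are no edges, so assume $C>0$. We first consider vertical separators.

For a real number $\xi$ and a size $L\in\{2,4,\dots,2D\}$, let $X(\xi,L)$ be the list of all reference edges of length less than $\eta L$ whose endpoints lie strictly on opposite sides of the line $x=\xi$. We sort it by position. For $e\in X(\xi,L)$ and $0<\theta\le w_e$, consider the next edge in this list that has weight at least $\theta$. Let $\gamma_\theta(e,\xi,L)$ be the difference between its position and that of $e$, provided that it exists and the difference is at most $4\eta L$. Otherwise let $\gamma_\theta(e,\xi,L)=0$. None of this depends on the dissection. For real $a$, put
\[
Z_L(a)=\sum_{\xi\in a+(L/2)\Z}\ \sum_{e\in X(\xi,L)}\Bigl(w_e|e|+\frac{w_eL}{m}+\int_0^{w_e}\gamma_\theta(e,\xi,L)\,d\theta\Bigr).
\]

For a shift $a$, the vertical separators of cells of size $L$ contribute at most $Z_L(a)$ to $\Phi$. Indeed, each lies on a line $x=\xi$ with $\xi\in a+(L/2)\Z$, and its short edges belong to $X(\xi,L)$. This accounts for the first sum in $\Phi$. Now let $G$ be a group on such a separator and let $\theta\le w_G$. Take the edges of weight at least $\theta$ in $X(\xi,L)$, from the first edge of $G$ up to but excluding the last. Their values $\gamma_\theta$ add up to $\spn(G)$. Different groups with the same $\xi$ and $L$ have disjoint ranges of positions, so no edge is used twice. Integrating over $\theta$ accounts for the second sum.

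Next we bound the sum, over all $L$, of the mean of $\min\{Z_L(a),C\}$ for $a$ uniform in $[0,L/2)$. Taking the mean replaces $\sum_\xi$ by $\frac2L\int d\xi$. An edge $e$ takes part only if $L>|e|/\eta$, and only for $\xi$ in an interval of length at most $|e|$. Because of the truncation at $C$, we may replace $w_eL/m$ by $\min\{w_eL/m,C\}$. Write $\tau_e=w_e|e|$. The three terms of $e$ contribute as follows.
\begin{itemize}
\item The first contributes at most $\tau_e\sum_{L>|e|/\eta}2|e|/L\le4\eta\tau_e$.
\item The second contributes at most
\[
\frac{2\tau_e}{m}\sum_{L>|e|}\min\Bigl\{1,\frac{mC}{w_eL}\Bigr\}\le\frac{2\tau_e}{m}\Bigl(\log\frac{mC}{\tau_e}+3\Bigr).
\]
By concavity, $\sum_e\tau_e\log(C/\tau_e)\le C\log M$. So the sum over all edges is at most $\frac{2C}{m}(\log(mM)+3)\le2\eta C$.
\item For the third, fix $\xi$ and $\theta$. The list $X(\xi,L)$ only gains edges as $L$ grows, so the distance from $e$ to the next edge of weight at least $\theta$ does not increase. If $L_0$ is the least size with $\gamma_\theta(e,\xi,L_0)>0$, then $\gamma_\theta(e,\xi,L)\le4\eta L_0$ for all $L\ge L_0$. Hence $\sum_L\gamma_\theta(e,\xi,L)/L\le8\eta$, and the third term contributes at most $16\eta\tau_e$.
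\end{itemize}
The total is at most $22\eta C$. The same definitions and bounds apply to horizontal separators, so both directions together give at most $44\eta C$.

Finally we pass to the $q$ shifts. The function $\min\{Z_L,C\}$ has period $L/2$ and values in $[0,C]$. The coordinates of the endpoints of the edges cut the circle of length $L/2$ into at most $2M$ open arcs, and the function is constant on each. The shifts are equally spaced on this circle and avoid the ends of the arcs. So the average over the shifts exceeds the mean by at most $2MC/q$. There are $2(\log D+1)$ choices of direction and size, so these errors add up to at most $\eta C$.

Thus, for some shift, the truncated values add up to at most $45\eta C$. As this is less than $C$, none of them is actually truncated, and $\Phi\le45\eta C$.
\end{proof}

We fix such a shift for the analysis. For a group $G$ on $\sigma(Q)$, let $I_G$ be the shortest subsegment of $\sigma(Q)$ that ends in portals and contains the projections of all endpoints of the edges of $G$. With $L=L(Q)$, it extends beyond the positions of these edges by at most $\eta L+L/m\le2\eta L$ at either end. So different groups on $\sigma(Q)$ have disjoint segments. Moreover, $|I_G|\le\spn(G)+\sum_{e\in G}|e|+2L/m$, and therefore
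\begin{equation}\label{eq:lanes}
\sum_G w_G|I_G|\le2\Phi .
\end{equation}

\subsection{Combining Routes of Different Speeds}\label{sec:combine}

By~\eqref{eq:lanes}, we can afford to traverse each $I_G$ a constant number of times at about the speed of the fastest drone in $G$. We cannot afford to do so once for every class in $G$. We therefore reassign the reference walks.

A \emph{site} is a point of $V$ or a group. A walk \emph{meets} a point if it visits it, and it meets a group if it has an edge in it. Algorithm~\ref{alg:teams}, which is used only in the analysis, partitions the reference walks into \emph{teams}.

\begin{algorithm}[H]
\caption{Forming teams}\label{alg:teams}
\begin{algorithmic}[1]
\While{some walk is in no team}
\State Start a new team whose \emph{leader} is such a walk $W_i$ of least weight $w_i$.
\While{a walk $W_j$ in no team meets a site that the new team meets,
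\Statex \hspace{5em} and $j$ is returning or $w_j\ge2w_i$}
\State Add $W_j$ to the team.
\State If $j$ is non-returning, add a reversed copy of each edge of $W_j$.
\EndWhile
\State Give the team and all its edges the class of drone $i$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $F$ be the resulting multiset of at most $2M$ edges, each with its new class. A reversed copy of a short edge is regarded as a member of the same group. The quantities $w_e$, $w_G$ and $I_G$ keep their earlier values.

\begin{lemma}[Few Classes at Each Site]\label{lem:teams}
The teams have the following properties.
\begin{enumerate}
\item The class weights of the copies of a reference edge $e$ in $F$ add up to at most $w_e$.
\item The teams that meet a given site belong to at most $\kappa$ classes. If the site is a group $G$, each of these classes has weight less than $2w_G$.
\item Within a team, the out-degree of a point is at most its in-degree, except that it may be larger by one at the depot of a non-returning leader.
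\end{enumerate}
\end{lemma}
\begin{proof}
A leader has the least weight in its team, and a walk is doubled only if its weight is at least twice that of the leader. This proves the first part.

For the second part, consider the first team that meets the site, and let $w$ be its weight. All walks that meet the site were still unassigned when this team was started. So their weights are at least $w$, and $w\le w_G$ if the site is a group $G$. A walk that meets the site but did not join this team must be non-returning and have weight less than $2w$. Its own team was started later and therefore has weight in $[w,2w)$. In the general setting at most $\kappa$ classes have such weights. In the returning setting there is no such walk, so only one team meets the site.

The third part holds because every walk other than the leader is closed or doubled.
\end{proof}

\subsection{Reducing Min-Sum CD to a Layout Problem}\label{sec:layouts}

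We must record how many times drones of a class pass through each portal. Arbitrary counts would need about $m\log M$ bits, which is too many. We allow only the following vectors.

\begin{definition}[Simple Vector]
A \emph{bundle} is a vector $B\beta$ indexed by the $m+1$ portals of a separator, where $B$ is an integer with $|B|\le2M$, and $\beta$ is a non-negative integer vector whose entries add up to at most $m$. A vector is \emph{simple} if it is a sum of at most $33/\eta$ bundles.
\end{definition}

There are $\binom{2m+1}{m}$ choices for $\beta$. Hence the number of simple vectors is at most
\begin{equation}\label{eq:simple}
\bigl((4M+1)\,2^{2m+1}\bigr)^{33/\eta}=(M/\eta)^{O(1/\eta^2)} .
\end{equation}

\begin{definition}[Layout]\label{def:layout}
A \emph{layout} for a dissection is a directed multigraph with two kinds of nodes and two kinds of edges. Each edge is \emph{stored} at a cell.
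\begin{enumerate}[label=(L\arabic*)]
\item A \emph{point node} is a pair $(v,c)$ of a point $v\in V$ and a class $c$. The layout has at most $\kappa$ point nodes at each point.
\item A \emph{lane} is a triple $(Q,I,c)$, where $I$ is a subsegment of $\sigma(Q)$ that ends in portals and $c$ is a class. The layout has at most $\kappa/\eta$ lanes on each separator.
\item An \emph{arc} stored at $R$ joins two point nodes of the same class whose points are pins of $R$. At most $2M$ parallel arcs are stored at $R$.
\item A \emph{ramp} stored at $R$ joins a point node at a pin of $R$ and a lane $(Q,I,c)$ of the same class, where $R$ borders $\sigma(Q)$. It enters or leaves the lane at a specified portal of $I$. For each cell, point node, lane and direction, the vector that counts these ramps by portal is simple.
\item The \emph{net vector} of a set of ramps at a lane gives, for each portal, the number of ramps that enter the lane there minus the number that leave it there. For each cell $R$ and each lane on a separator that $R$ borders, the net vector of the ramps stored at $R$ and its descendants is simple.
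\end{enumerate}
A point node $(v,c)$ is a \emph{depot node} if some drone of class $c$ has depot $v$. A package is \emph{local} if $s_j=t_j$ or $s_jt_j$ is short. The layout is \emph{feasible} if the following hold.
\begin{enumerate}[label=(F\arabic*)]
\item At each point node $(v,c)$, the out-degree minus the in-degree is at most the number of non-returning drones of class $c$ with depot $v$. At each lane, the two degrees are equal.
\item Every weakly connected component contains a depot node.
\item For every long segment $uv$, the cell $Q(uv)$ stores at least as many arcs from $u$ to $v$, over all classes, as there are packages from $u$ to $v$.
\item There is a point node at the source of every local package.
\end{enumerate}
\end{definition}

The \emph{cost} of a layout is the sum of three kinds of terms. An arc or ramp of class $c$ costs $w_c$ times its length, where a ramp runs between its point and its portal. A local package $j$ costs $2w_c|s_jt_j|$, where $(s_j,c)$ is a point node of least weight at $s_j$. Finally, let $(Q,I,c)$ be a lane, let $z_0,\dots,z_h$ be the portals of $I$ in order, and let $f$ be the net vector of all its ramps. The lane costs
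\begin{equation}\label{eq:lanecost}
w_c\Bigl(2|I|+\sum_{t=0}^{h-1}|z_tz_{t+1}|\cdot\bigl|f(z_0)+\dots+f(z_t)\bigr|\Bigr).
\end{equation}

\paragraph{Feasibility.}
A layout does not say which drone of a class flies which edge. The next lemma shows that this can be decided afterwards.

\begin{lemma}[From Layouts to Schedules]\label{lem:sound}
A feasible layout can be turned in polynomial time into a schedule for the snapped instance of no greater cost. The inequality holds for each class separately.
\end{lemma}
\begin{proof}
Replace each lane by its own copies of the portals $z_0,\dots,z_h$, and attach the ramps to them. Join $z_t$ and $z_{t+1}$ by one edge in each direction. Add $|f(z_0)+\dots+f(z_t)|$ further edges between them, directed towards $z_{t+1}$ if the sum is positive and towards $z_t$ otherwise. The new edges cost exactly~\eqref{eq:lanecost}. By (F1), the entries of $f$ add up to zero, so every portal now has equal in-degree and out-degree.

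Each weakly connected component has a single class and contains a depot node. If all its vertices are balanced, a drone belonging to that depot node flies an Euler tour of it. Otherwise, add an auxiliary vertex and edges to and from it that balance all vertices. Take an Euler tour and delete the auxiliary vertex. This partitions the edges of the component into trails. The number of trails that start at a vertex is its out-degree minus its in-degree if this is positive, and zero otherwise. By (F1), the trails can be given to distinct non-returning drones of the right class that have their depots at the starting points. No drone is used in two components, because each drone belongs to only one depot node.

Now every edge is flown once, and every point node is visited by a drone of its class. By (F3), each package that is not local can be carried along an arc of its own. Drones are then empty at all vertices. By (F4), each local package $j$ can be served by inserting the round trip $s_j,t_j,s_j$ at a visit to a point node of least weight at $s_j$.
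\end{proof}

\paragraph{Approximation Guarantee.}
We now turn the teams into a layout.

\begin{lemma}[From Reference Walks to Layouts]\label{lem:complete}
For the shift of Lemma~\ref{lem:shift}, there is a feasible layout of cost at most $(1+720\kappa\eta)\,C$.
\end{lemma}
\begin{proof}
We create the point node $(v,c)$ whenever a team of class $c$ meets $v$. We create the lane $(Q,I_G,c)$ whenever a team of class $c$ meets a group $G$ on $\sigma(Q)$. Conditions (L1) and (L2) follow from Lemma~\ref{lem:teams}. Each long edge $e\in F$ becomes an arc stored at $Q(e)$. Its endpoints are pins of $Q(e)$ by Observation~\ref{obs:cells}, so (L3) holds.

Each short edge $uv\in F$ of class $c$ in a group $G$ on $\sigma(Q)$ becomes two ramps. One leads from $(u,c)$ to the lane $(Q,I_G,c)$, and the other from this lane to $(v,c)$. We still have to choose their portals and the cells that store them.

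\medskip\noindent\emph{Choosing the portals.}
Fix a lane $(Q,I_G,c)$ and let $L=L(Q)$. Divide its ramps into four lists, according to their direction and the side of $\sigma(Q)$ on which their point lies. Sort each list by the position of the point along $\sigma(Q)$, and for equal positions by its distance from $\sigma(Q)$.

Cut a list of $\nu\ge1$ ramps into consecutive \emph{blocks} of $B=\lceil\nu/m\rceil$ ramps, of which the last may be smaller. There are at most $m$ blocks. All ramps of a block use the last portal at or before the position of the first ramp of the block. This portal lies in $I_G$.

The \emph{offset} of a ramp is the difference between the positions of its point and its portal. The first ramp of a block has offset at most $L/m$. For the others, we must add at most the length of the range of positions in the block. These ranges have total length at most $L$. So the offsets in the list add up to at most
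\begin{equation}\label{eq:offset}
\nu L/m+(B-1)L\le2\nu L/m .
\end{equation}

\medskip\noindent\emph{Storing the ramps.}
A ramp between a point $u$ and a lane on $\sigma(Q)$ is stored at the smallest cell $R$ that contains $u$ and borders $\sigma(Q)$. This cell exists because both children of $Q$ border $\sigma(Q)$.

We claim that $u$ is a pin of $R$. This is clear if $R$ is a leaf. Otherwise, the child of $R$ that contains $u$ does not border $\sigma(Q)$. So $\sigma(R)$ is parallel to $\sigma(Q)$, and $u$ is at distance more than $L(R)/2$ from $\sigma(Q)$. The edge that gave rise to the ramp crosses $\sigma(Q)$, so it is longer than $L(R)/2$. The claim follows from Observation~\ref{obs:cells}.

The ramps of a list that have the same point are consecutive. They consist of complete blocks of size $B$, which together give one bundle, and of at most two further pieces of blocks, each of which gives one bundle. This proves (L4).

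For (L5), let $R$ be any cell that borders $\sigma(Q)$, and fix a lane on $\sigma(Q)$. The ramps of this lane stored at $R$ and its descendants are exactly those whose point lies in $R$. They come from two of the four lists. In one such list, the ramps whose positions lie in the projection of $R$ onto $\sigma(Q)$ are consecutive. Call such a ramp \emph{exceptional} if its point is not in $R$.

The point of an exceptional ramp is at distance more than $L(R)/2$ from $\sigma(Q)$. Its edge is aligned and longer than $L(R)/2$, so the point lies in $g\Z^2$ for $g=\max\{1,\eta L(R)/8\}$. Hence the exceptional ramps have at most $8/\eta$ different positions. Those with the same position are consecutive, because ties were sorted by distance from $\sigma(Q)$. The ramps with a point in $R$ therefore form at most $8/\eta+1$ runs in the list.

Each run consists of complete blocks of size $B$ and at most two further pieces. The complete blocks of all the runs together give a single bundle. So the net vector is a sum of at most $2\bigl(1+2(8/\eta+1)\bigr)\le33/\eta$ bundles, and (L5) holds.

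\medskip\noindent\emph{The layout is feasible.}
Replacing an edge by two ramps preserves the degrees of the point nodes and keeps the lane balanced. So (F1) follows from the third part of Lemma~\ref{lem:teams}. The nodes of each walk are connected in the layout. A walk that joins a team shares a site, and hence a point node or a lane, with an earlier member. So the whole team is connected to the depot node of its leader, which gives (F2). Conditions (F3) and (F4) follow from the third part of Lemma~\ref{lem:walks}.

\medskip\noindent\emph{The cost.}
Let a short edge $uv\in F$ use the portals $z$ and $z'$, with offsets $o$ and $o'$. The two components of $uv$ along and across the separator add up to at most $2|uv|$, so
\[
|uz|+|zz'|+|z'v|\le2|uv|+2(o+o').
\]
The sum over $t$ in~\eqref{eq:lanecost} is at most the sum of $|zz'|$ over the edges that use the lane. By~\eqref{eq:offset}, the offsets of the ramps of a lane are at most $2L/m$ on average. By the first part of Lemma~\ref{lem:teams}, all ramps together with these sums cost at most
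\[
\sum_{e\text{ short}}w_e\bigl(2|e|+8L(Q(e))/m\bigr),
\]
where $e$ ranges over reference edges. Likewise, the arcs cost at most $\sum_{e\text{ long}}w_e|e|$, and the local packages at most $\sum_{e\text{ short}}2w_e|e|$. These three amounts add up to at most $C+8\Phi$.

It remains to count the terms $2w_c|I|$. By the second part of Lemma~\ref{lem:teams} and by~\eqref{eq:lanes}, they add up to at most $4\kappa\sum_Gw_G|I_G|\le8\kappa\Phi$. The layout thus costs at most $C+16\kappa\Phi\le(1+720\kappa\eta)C$.
\end{proof}

\subsection{Computing a Cheapest Layout}\label{sec:dp}

To avoid comparing sums of square roots, we replace the length of each possible arc, ramp and local package by a rational upper bound that is at most $1+\eta$ times as large. These bounds are chosen independently of the weights. We call the resulting cost of a layout its \emph{rounded cost}.

\begin{lemma}\label{lem:dp}
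For a given shift, one can find a feasible layout of minimum rounded cost, or determine that there is none, in time $N^{\poly(1/\eps)}$. The same holds if the layout may use only a given subset of the classes.
\end{lemma}
\begin{proof}
Call a point node \emph{visible} at a cell $R$ if its point is a pin of $R$. Call a separator and its lanes visible at $R$ if it is $\sigma(R)$ or $R$ borders it. By Observation~\ref{obs:cells}, the cells at which a node is visible form a connected subtree of the dissection, and at most $\kappa(16/\eta^4+5/\eta)$ nodes are visible at a cell. Both ends of an edge are visible at the cell that stores it. So the dissection is a tree decomposition of every layout, and we apply dynamic programming to it.

Let $H(R)$ be the part of a layout that consists of the nodes visible, and the edges stored, at $R$ or its descendants. A \emph{state} of $R$ lists:
\begin{enumerate}[label=(\roman*)]
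\item the nodes visible at $R$;
\item the arcs and ramps stored at $R$;
\item the out-degree minus the in-degree in $H(R)$ of each visible point node, and the net vector in $H(R)$ of each visible lane;
\item the partition of the visible nodes by the weak components of $H(R)$, where a part is \emph{marked} if its component contains a depot node.
\end{enumerate}
We enumerate the states that obey (L1)--(L5) at $R$. Each has $\poly(1/\eps)$ entries. An entry is a class, a portal, a number of polynomial magnitude or a simple vector. The only exception is the net vector of a lane on $\sigma(R)$, which is a sum of two simple vectors. By~\eqref{eq:simple}, there are $N^{\poly(1/\eps)}$ states.

At a leaf, (iii) and (iv) must be the values determined by (i) and (ii), and we check (F4) for its point. At any other cell $R$, a state is \emph{compatible} with a pair of states of the children if the following hold.
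\begin{enumerate}[label=(\alph*)]
\item $R$ and each child list the same point nodes at their common pins, and the same lanes on the separators visible at both.
\item The values in (iii) are the sums of the values at the children and the contributions of the edges stored at $R$. A node that is not visible at a child has value zero there.
\item Merge the parts of the two children along shared nodes and along the edges stored at $R$, and mark a merged part if it contains a marked one. Restricted to the nodes visible at $R$, the result is (iv). Every merged part without such a node is marked.
\item Every node that is visible at a child but not at $R$ satisfies (F1).
\item Condition (F3) holds for the segments $uv$ with $Q(uv)=R$.
\end{enumerate}
At the root we also require that all visible nodes satisfy (F1) and that all parts are marked.

A node receives no further edges once it is no longer visible. So the choices of one state per cell that pass all these tests correspond exactly to the feasible layouts. We charge each edge to the cell that stores it, each lane on $\sigma(R)$ to $R$, and each local package to the leaf that contains its source. The charge to a cell is determined by its state. A cheapest choice is therefore found bottom-up by trying all triples of states at each cell. To exclude some classes, we omit the states that mention them.
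\end{proof}

\begin{theorem}[Min-Sum CD in the Plane]\label{thm:ptas}
For every $\eps\in(0,1]$, there is a deterministic $(1+\eps)$-approximation algorithm with running time $N^{\poly(1/\eps)}$ for the non-preemptive Min-Sum CD problem in the Euclidean plane. The number of drones, their depots and their speeds are arbitrary, and each drone may be returning or non-returning.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:main} in the general setting.

\begin{algorithm}[H]
\caption{Approximation scheme}\label{alg:main}
\begin{algorithmic}[1]
\State Form the classes, snap the packages, and compute $V$.
\For{each of the $q$ shifts}
\State Build the dissection and find a feasible layout of minimum rounded cost.
\EndFor
\State Turn the best layout found into a schedule by Lemmas~\ref{lem:sound} and~\ref{lem:snap}.
\end{algorithmic}
\end{algorithm}

The running time follows from Lemma~\ref{lem:dp}. For the ratio, take the reference walks of an optimal schedule for the snapped instance with rounded weights. Rounding the weights loses a factor of $1+1/\kappa$, and the two uses of Lemma~\ref{lem:snap} lose $(1+5\eta)^2$. Lemma~\ref{lem:walks} loses $1+4\eta$, Lemma~\ref{lem:complete} loses $1+720\kappa\eta$, and rounding the lengths loses $1+\eta$. The product is at most
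\[
\exp(1/\kappa+735\kappa\eta)\le\exp(\eps/2)\le1+\eps .\qedhere
\]
\end{proof}

Applying Theorem~\ref{thm:ptas} with $\eps/2$ and using Lemma~\ref{lem:boc}, we obtain the following.

\begin{corollary}\label{cor:preemptive}
For every fixed $\eps>0$, there is a deterministic polynomial-time $(2+\eps)$-approximation algorithm for the preemptive Min-Sum CD problem in the Euclidean plane. This holds whether or not waiting times are counted.
\end{corollary}

\section{Returning Drones with Private Speeds}\label{sec:truthful}

We now use the model of B\"artschi, Graf and Penna~\cite{BGP}. The locations are public, but the weight $w_i$ is known only to the owner of drone $i$, who reports a positive rational value $b_i$. A \emph{mechanism} chooses routes $\pi_i$ and payments $P_i$ from the reports, and owner $i$ has utility $P_i-w_i\,\len(\pi_i)$. It is \emph{truthful} if reporting $b_i=w_i$ maximizes this utility, whatever the others report. It satisfies \emph{voluntary participation} if a truthful owner never has negative utility.

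It is well known that one obtains such a mechanism by optimizing exactly over a set of solutions that does not depend on the reports, and then using Vickrey--Clarke--Groves payments~\cite{NR}. In the returning setting, the feasible layouts form such a set.

\begin{theorem}[Truthful Approximation Scheme]\label{thm:truthful}
For every fixed $\eps\in(0,1]$ and any number $k\ge2$ of returning drones in the Euclidean plane, there is a deterministic polynomial-time truthful mechanism with voluntary participation. Under truthful reports, its schedule costs at most $1+\eps$ times the best non-preemptive schedule in which all drones return. It also costs at most $2+2\eps$ times any preemptive schedule, even one in which the drones do not return.
\end{theorem}
\begin{proof}
We use the returning setting. Let $\mathcal R$ be the set of all feasible layouts for all $q$ shifts. The classes are the individual drones, and neither the parameters nor Definition~\ref{def:layout} refer to the weights. So $\mathcal R$ does not depend on the reports. Since $\kappa=1$, there is exactly one point node at the source of a local package. Hence the rounded cost of $\Lambda\in\mathcal R$ under the reports has the form $\sum_i b_i\ell_i(\Lambda)$, where the rational numbers $\ell_i(\Lambda)$ do not depend on the reports either.

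The mechanism uses Lemma~\ref{lem:dp} to find $\Lambda^*\in\mathcal R$ that minimizes $\sum_i b_i\ell_i(\Lambda)$. Lemmas~\ref{lem:sound} and~\ref{lem:snap} give each drone $i$ a closed route for the original instance of length at most $(1+5\eta)\ell_i(\Lambda^*)$. We do not shortcut this route. Instead, we append a flight out of the depot and back that makes up for the rounding, so that the length is exactly $(1+5\eta)\ell_i(\Lambda^*)$.

Let $h_i$ be the least rounded cost of a layout in $\mathcal R$ that has no node of class $i$. Such a layout exists: apply Lemmas~\ref{lem:walks} and~\ref{lem:complete} to a schedule in which another drone serves all packages. The value $h_i$ does not depend on $b_i$, and it can be computed by Lemma~\ref{lem:dp}. We pay
\[
P_i=(1+5\eta)\Bigl(h_i-\sum_{j\ne i}b_j\ell_j(\Lambda^*)\Bigr).
\]
The utility of owner $i$ is then
\[
(1+5\eta)\Bigl(h_i-w_i\ell_i(\Lambda^*)-\sum_{j\ne i}b_j\ell_j(\Lambda^*)\Bigr).
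\]
If $b_i=w_i$, then $\Lambda^*$ maximizes this expression over all of $\mathcal R$, so no other report is better. The expression is zero for the layout that defines $h_i$, so its maximum is non-negative.

The ratio $1+\eps$ follows from the calculation in the proof of Theorem~\ref{thm:ptas}, without the factor for rounding the weights. The ratio $2+2\eps$ then follows from Lemma~\ref{lem:boc}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that non-preemptive Min-Sum CD in the plane can be approximated to any fixed accuracy in polynomial time, however many drones there are and however much their speeds differ. The reason is that there is always a nearly optimal solution in which drones that meet have speeds within a factor of two. The exponent of our running time is large, and we have not implemented the algorithm.

Three questions remain open. The first is whether the preemptive problem has an approximation scheme in the plane. There, a package can be carried by many drones over short distances, and our layouts record neither the identity of such packages nor the order of the handovers. The second is whether Theorem~\ref{thm:ptas} extends to heterogeneous fleets in three dimensions, since the bound~\eqref{eq:offset} uses that separators are one-dimensional. The third is whether there is a truthful approximation scheme for non-returning drones, where our classes depend on the reports.

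\end{document}
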